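\documentclass[10pt,amsmath,amssymb,aps,prl,onecolumn]{revtex4-2}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cV}{{\cal V}}
\newcommand{\cT}{{\cal T}}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The Last Spike of a Random Integrate-and-Fire Network: \\
Double-Logarithmic and Iterated-Logarithmic Lifetimes of a Decaying Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A noiseless network of $N$ leaky integrate-and-fire neurons, with quenched Gaussian
weights of variance $\sigma^2/N$ and a positive axonal delay, is excited from rest by a
brief common stimulus. The time of its last spike is determined rigorously, in
probability as $N\to\infty$, whenever the mean-field activity decays to zero. For
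$\alpha$-function synapses it is
$\alpha^{-1}(\frac12\ln\ln N+\ln\ln\ln N)+{\rm const}+o(1)$, with a constant given by the
mean-field theory, and $N^{1-\exp(-2\alpha s)+o(1)}$ neurons fire in the final $s$ units
of time. For continuous, piecewise exponential-polynomial synaptic currents that end a
time $L$ after the spike, it is $L\log^*N+O(1)$, where $\log^*$ is the iterated logarithm.
The decay hypothesis is proved for the parameters with which Fulvi Mari modelled the
{\it Xenopus} tadpole.
\\ \\
\noindent PACS numbers: 87.19.La, 87.18.Sn, 02.50.-r
\end{abstract}

\maketitle

An isolated pool of excitatory spinal neurons of the {\it Xenopus} tadpole answers a short
stimulus with a few oscillations and then falls silent \cite{Soffe}. Fulvi Mari \cite{FM}
modelled the pool by a deterministic network of integrate-and-fire (IF) neurons with
Gaussian synapses. He reduced it, by replicas, to one equivalent neuron driven by colored
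noise, and read the return to silence from the decay of an order parameter. That decay,
however, does not say when the firing stops. The last spikes come from a vanishing
fraction of the neurons, which averages do not see, and a small group of cells might even
keep firing forever. The question asked here is: {\it when is the last spike fired?}

Extinction times have been studied for neurons that fire or leak at random
\cite{RT,Andre,LM}, where the dynamic noise ends the activity. For Gaussian couplings, the
stability of the silent state is known at the mean-field level \cite{KOT,TZCL}. The closest
result appears to be that of Avelin \cite{Avelin}, on a rounded $\tanh$ network in discrete
time whose Gaussian weights are drawn afresh at every step. That network reduces exactly
to a scalar Markov chain, and in its contracting regime it is absorbed within a bounded
window around an implicitly defined time, which is shown to be $O(\ln\ln N)$. Quenched
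weights allow no such reduction. Their large-deviation mean-field theory \cite{BAG,MS,SC}
uses dynamic noise and describes averages over a fixed time span, while the entrywise
leave-one-out estimates of \cite{BHX,Han} concern iterations of regular nonlinearities.
The last spike requires control of every neuron, at all times, in a system whose spike
times depend discontinuously on the weights. In the present work such control is obtained
from a feature peculiar to spiking: a neuron that fires few spikes tells the network
little about its own weights.

The model is that of \cite{FM}. The potentials start from $V_i(0)=0$ and follow
\be
\frac{dV_i}{dt}=-V_i+h_i,\qquad h_i(t)=I(t)+\sum_{j\ne i}w_{ij}x_j(t),\qquad
x_j(t)=\sum_m J(t-T^m_j).
\label{model}
\ee
The spike times $T_i^0<T_i^1<\dots$ are the instants at which $V_i$ reaches $1$; it is then
reset to $0$. The weights are independent Gaussians with mean $\mu/N$ and variance
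$\sigma^2/N$, where $\mu$ is real and $\sigma>0$. The stimulus $I(t)$ equals $I_0>1$ on
$[0,t_s]$ and vanishes afterwards. It is long enough to cause a spike:
$t_s>T^0=\ln[I_0/(I_0-1)]$. The delay $\tau_a$ is positive, and two kinds of synaptic
current, both suggested in \cite{FM}, are considered. The first is the
{\it $\alpha$-function} $J(t)=\alpha^2(t-\tau_a)_+e^{-\alpha(t-\tau_a)}$, with $\alpha>0$.
The second is a {\it finite-duration function}. By this is meant a continuous $J$,
positive on $(\tau_a,L)$ and zero elsewhere, made of finitely many pieces, each a linear
combination of functions $t^ke^{\gamma t}$ with integer $k\ge0$. In both cases
$J+|J'|\le Ce^{-\lambda t}$ for some $\lambda>0$. Throughout, $c$ and $C$ are positive
constants independent of $N$, and $N$ is large.

The equivalent neuron of \cite{FM} is an IF neuron with spike times $T^m$, output
$x(t)=\sum_mJ(t-T^m)$, and input
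\be
h=I+\mu\nu+\sigma\eta,\qquad \nu(t)=\la x(t)\ra,\qquad q(t,t')=\la x(t)x(t')\ra,
\label{equiv}
\ee
where $\eta$ is a centered Gaussian process with covariance $q$. The law of $x$ on $[0,t]$
determines that of $h$ on $[0,t]$, hence that of $x$ on $[0,t+\tau_a]$, so that
Eq.~\ref{equiv} has a unique solution. Let $\cT_N$ be the supremum of the spike times of
the network, and let $\log^*N$ be the number of times the logarithm must be applied to $N$
to reach a value at most $1$. The results are the following.

\stat{Theorem 1}{Let $J$ be the $\alpha$-function, and suppose that $\nu(t)\to0$ as
$t\to\infty$. Then $A=\la(\sum_me^{\alpha T^m})^2\ra^{1/2}$ is finite, and
$\cT_N-t_N\to0$ in probability, where
\be
t_N=\tau_a+\frac1\alpha\left[\frac12\ln\ln N+\ln\ln\ln N
+\ln\frac{\alpha\sigma A}{\sqrt2}\right].
\label{tN}
\ee
For every fixed $s>0$, the number $M_N(s)$ of neurons that fire after time $t_N-s$ satisfies
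\be
\frac{\ln M_N(s)}{\ln N}\to1-e^{-2\alpha s}\quad\mbox{in probability.}
\label{profile}
\ee}

\stat{Theorem 2}{Let $J$ be a finite-duration function, and suppose that $\nu(t)\to0$ as
$t\to\infty$. Then there is a constant $C$ such that $|\cT_N-L\log^*N|\le C$ with
probability tending to one.}

The network is first compared with the equivalent neuron for arbitrary parameters. The
decaying regime is then examined, and the two theorems are proved in turn.

Some elementary facts are needed. For a neuron that starts from rest and receives a current
$f$, continuous except at $t_s$, let $V_f$ be the potential and $n_f(t)$ the number of
spikes in $[0,t]$. Its output is $\int_0^tJ'(t-s)n_f(s)ds$. A spike at $t>t_s$ requires
$f(t)\ge1$. Between two spikes the potential climbs from $0$ to $1$, with $V_f'\le f$ as
long as $V_f\ge0$. Hence, for any interval $\Delta$,
\be
\#\{\mbox{spikes in }\Delta\}\le1+\int_\Delta f_+ .
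\label{count}
\ee
In terms of the potential without reset, $\cV_f(t)=\int_0^te^{s-t}f(s)ds$, one has
\be
V_f(t)=\cV_f(t)-\sum_{T^m\le t}e^{T^m-t}.
\label{reset}
\ee
It follows that
\be
\cV_f\le\cV_g\ \mbox{ on }[0,t]\quad\Longrightarrow\quad n_f\le n_g\ \mbox{ on }[0,t].
\label{mono}
\ee
Indeed, otherwise take the first spike time $T^m\le t$ under $f$ that strictly precedes the
corresponding spike under $g$. The earlier spikes under $g$ are no later than those under
$f$, so Eq.~\ref{reset} gives $V_g(T^m)\ge1$, which is impossible.

A Gaussian vector $Z$ in a Hilbert space obeys the standard bound
$\Pr(\|Z\|\ge y)\le C\exp(-cy^2/\la\|Z\|^2\ra)$, with universal constants. It will be used
in the Sobolev space $H^1(\Delta)$, with squared norm $\int_\Delta(f^2+f'^2)$. For
intervals of length at least one it gives
\be
\Pr\Big(\sup_\Delta|h-I|\ge y\Big)\le
C\exp\left(-cy^2\big/\la\|x\|^2_{H^1(\Delta)}\ra\right).
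\label{tail}
\ee
Write $\|\cdot\|_p=\la|\cdot|^p\ra^{1/p}$. By Eq.~\ref{count},
$\|n_h(t)\|_4\le C+C\int_0^t\|n_h(s)\|_2\,ds$, and so $\|n_h(t)\|_4\le Ce^{Ct}$. Set
\be
\Lambda=\ln N,\qquad \ell=\lceil\Lambda\rceil,\qquad t_*=\sqrt{\ln\Lambda},\qquad
t_0=T^0+2\tau_a .
\ee
An event holds {\it with high probability} (w.h.p.) if its probability tends to one, and
{\it with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-p})$ for
every $p$. Since $e^{Ct_*}=\Lambda^{o(1)}$, Eq.~\ref{tail} shows that
\be
\int_0^{2t_*}|h|\le\Lambda/2\quad\mbox{w.o.p.}
\label{nocap}
\ee

No synaptic current arrives before $T^0+\tau_a$. Until then all the neurons fire the same
deterministic spikes, and therefore $x_j=x=\nu$ on $[0,t_0]$. The input of the equivalent
neuron can also be represented as
\be
h=I+G\nu+\sigma\zeta,
\label{G}
\ee
where $G$ is Gaussian with mean $\mu$ and variance $\sigma^2$, and $\zeta$ is an independent
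centered Gaussian process with covariance $q(t,t')-\nu(t)\nu(t')$. The process $\zeta$
vanishes on $[0,t_0]$. The counterpart of $G$ in the network is the sum $G_i$ of the row
$w_i=(w_{ij})_{j\ne i}$. It is independent of the centered row, and its mean and variance
are those of $G$ times $1-1/N$. Giving every $G_i$ exactly the law of $G$, with the
centered rows unchanged, costs a total relative entropy $O(1/N)$. By Pinsker's inequality
this changes all probabilities by $O(N^{-1/2})$, so the modified law is adopted from now on.

Fix $0<\beta\le1/4$, and split the neurons into $B=\lceil N^\beta\rceil$ blocks
$S_1,\dots,S_B$ whose sizes differ by at most one. {\it Network} $0$ is the network of
Eq.~\ref{model}, with each neuron allowed to emit only its first $\ell$ spikes. In
{\it network} $b\ge1$, in addition, the neurons of $S_b$ emit nothing after $T^0+\tau_a$.
Outputs and currents in network $b$ are written $x^b_j$ and $h^b_j$. The vector $x^b$ does
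not depend on the rows $w_i$ with $i\in S_b$. For a vector $v$, let
$|v|_N^2=N^{-1}\sum_jv_j^2$.

The next lemma replaces the smoothness on which cavity arguments usually rely. It combines
sequential Gaussian conditioning, as in \cite{Bolthausen}, with a union bound over short
descriptions, a device familiar from adaptive data analysis \cite{Dwork}.

\stat{Lemma 1}{Fix a neuron $i$ and one of the networks. Let each component of $v(t)$ be a
sum of at most $2\ell$ terms $\pm J(t-T)$, determined measurably by the rows other than
$w_i$ and by the spike train that $i$ emits in that network. Then, with probability at
least $1-e^{-\Lambda^2}$,
\be
\Big|\sum_{j\ne i}w_{ij}v_j(t)\Big|\le C\Lambda\,|v(t)|_N\quad\mbox{for all }t\ge0 .
\label{leak}
\ee}

{\it Proof.} Condition on the other rows. Write $w_i=\bar w+\Sigma g$, with $g$ a standard
Gaussian vector and with $\bar w$ and $\Sigma$ deterministic, of norm at most $C/\sqrt N$.
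All the translates of the pieces of $J$ lie in a function space of finite dimension $d$.
Thus, for any vector function of the form allowed for $v$, the time axis splits into at most
$CN\ell$ intervals, on each of which the function stays in a subspace of dimension at most $d$.

For a list $\xi$ of at most $\ell$ times, let $x^\xi$ be the output of the other neurons
when $i$ is forced to emit exactly $\xi$. For given $\xi$, it does not involve $w_i$.
Suppose that $\xi$ lists the first $m$ true spikes of $i$. By causality, $x^\xi$ is the true
output up to the next spike of $i$. Suppose one is told which of the intervals of $x^\xi$
contains that spike. Then Eq.~\ref{reset} yields its exact time from $d+1$ linear
functionals of $g$: one gives $\cV$ at the left end of the interval, and $d$ give the
current throughout the interval.

Consider now any word of at most $\ell+1$ interval labels. It defines a procedure that
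builds a list $\xi$ in the way just described, using one letter per spike and stopping if a
letter produces no spike. The last letter is used instead to select an interval of the
function $v$ associated with the list, and the procedure asks for the $d$ functionals that
give $w_i\cdot v$ there. For a fixed word, each question is determined by the earlier
answers. After Gram--Schmidt orthogonalization the answers are thus independent standard
Gaussians. The projection of $g$ on the span of the questions therefore has squared norm
dominated by a $\chi^2$ variable with $C\ell$ degrees of freedom.

There are at most $e^{C\Lambda^2}$ words, and $\Pr(\chi^2_k\ge y)\le2^{k/2}e^{-y/4}$. Hence,
with probability at least $1-e^{-\Lambda^2}$, all these projections have norm at most
$C\Lambda$. For every $t$, some word reproduces the true spike train and selects the interval
containing $t$. For that word $\Sigma^{\top}v(t)$ lies in the span of the questions (the
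$i$-th component of $v$ being omitted), and Eq.~\ref{leak} follows. \done

\stat{Proposition 1}{For either kind of $J$, and with no assumption on $\nu$, the network
can be coupled with copies $\hat h_1,\dots,\hat h_N$ of $h$, independent within each block,
so that w.h.p. $h_i=\hat h_i$ on $[0,t_0]$ for all $i$, and
\be
\max_i\sup_{t\le t_*}|h_i(t)-\hat h_i(t)|\le e^{-\sqrt\Lambda},\qquad
\sup_{t\le t_*}\Big|\frac1N\sum_jx_j(t)-\nu(t)\Big|\le e^{-\sqrt\Lambda}.
\label{couple}
\ee
Moreover, w.h.p. the true network coincides with network $0$ up to time $t_*$.}

{\it Proof.} Let ${\cal E}(t,\epsilon)$ be the event that, for all networks $b,b'$ and all
$s,s'\le t$, the three quantities
\be
|x^b(s)-x^{b'}(s)|_N,\qquad \Big|\frac1N\sum_jx^b_j(s)-\nu(s)\Big|,\qquad
\Big|\frac1N\sum_jx^b_j(s)x^b_j(s')-q(s,s')\Big|
\label{three}
\ee
are at most $\epsilon$. They vanish up to $t_0$, so ${\cal E}(t_0,N^{-\beta})$ is certain. It
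is now shown that w.o.p. ${\cal E}(t,\epsilon)$ implies ${\cal E}(t+\tau_a,\epsilon^{1/9})$,
uniformly for $t_0\le t\le t_*+\tau_a$ and $N^{-\beta}\le\epsilon\le e^{-\sqrt\Lambda}$. Note
that all capped outputs, and their derivatives, are bounded by $C\Lambda$.

The first step is to construct the copies. Fix a block $S_b$ and condition on the rows
outside it. The currents $h_i^b$, $i\in S_b$, are then independent, and
$h^b_i=I+G_i\bar x+\sigma\zeta_i$. Here $\bar x$ is the mean of the $x_j^b$ with $j\ne i$, and
$\zeta_i$ is centered Gaussian, independent of $G_i$, with covariance
$N^{-1}\sum_{j\ne i}(x^b_j-\bar x)(s)\,(x^b_j-\bar x)(s')$. Suppose that network $b$ meets the
last two bounds of ${\cal E}(t,\epsilon)$; if it does not, draw the copies independently of
everything else. Then $|\bar x-\nu|\le2\epsilon$ on $[0,t]$, and the covariances of $\zeta_i$
and $\zeta$ differ there by at most $C\Lambda\epsilon$.

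On a time grid of mesh $\sqrt\epsilon$, the two covariance matrices $K$ and $K'$ differ by at
most $Ct\Lambda\sqrt\epsilon$ in operator norm. Positive semidefinite matrices satisfy
$\|\sqrt K-\sqrt{K'}\|\le\|K-K'\|^{1/2}$ \cite{Bhatia}. Applying the two square roots to the
same standard Gaussian vector thus couples $\zeta_i$ with a copy $\hat\zeta_i$ of $\zeta$, so
that w.o.p. they differ by at most $\Lambda^2\epsilon^{1/4}$ on the grid. The rest of
$\hat\zeta_i$ is drawn from its conditional law. Both derivatives have norm at most
$\Lambda^{5/2}$ in $L^2[0,t]$ w.o.p., so both processes vary by at most
$\Lambda^{5/2}\epsilon^{1/4}$ between grid points. Do this independently for each
$i\in S_b$, without using $G_i$, and set $\hat h_i=I+G_i\nu+\sigma\hat\zeta_i$. These are
independent copies of $h$.

Lemma 1 applies to $v=x^{b'}-x^b$ when $i\in S_b$. On ${\cal E}(t,\epsilon)$ it gives
$|h_i^{b'}-h_i^b|\le C\Lambda\epsilon$ up to time $t$. Altogether, w.o.p. on
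${\cal E}(t,\epsilon)$, for all $i$ and $b'$,
\be
h_i^{b'}=\hat h_i\ \mbox{ on }[0,t_0],\qquad
|h^{b'}_i-\hat h_i|\le\epsilon':=\Lambda^3\epsilon^{1/4}\ \mbox{ on }[0,t].
\label{close}
\ee

The second step is to pass from currents to spikes. For $t_0\le s\le t$ one has
$\cV_\nu(s)\ge e^{t_0-s}\cV_\nu(t_0)\ge ce^{-t}$. With $\delta=Ce^t\epsilon'$,
Eq.~\ref{close} therefore places $\cV_{h_i^{b'}}$ between $\cV_{\hat h_i-\delta\nu}$ and
$\cV_{\hat h_i+\delta\nu}$ on $[0,t]$. Let $n_i^\pm=\min(\ell,n_{\hat h_i\pm\delta\nu})$, and
let $\hat x_i$ be the capped output produced by $\hat h_i$. By Eq.~\ref{mono}, for
$i\notin S_{b'}$,
\be
\sup_{s\le t+\tau_a}|x_i^{b'}(s)-\hat x_i(s)|\le\omega_i:=\sup|J'|\int_0^t(n_i^+-n_i^-)\,ds .
\ee
Adding $\pm\delta\nu$ to $\hat h_i$ only shifts $G_i$, so the two resulting laws are within
$\delta/\sigma$ in total variation. Hence $\la\omega_i\ra\le Ct\ell\delta\le\Lambda^2\epsilon'$.
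Also $0\le\omega_i\le\Lambda^2$, and each block has at least $N^{3/4}/2$ elements. Apply
Hoeffding's inequality in each block, and bound the terms with $i\in S_{b'}$ by $C\Lambda$.
This gives, w.o.p.,
\be
\frac1N\sum_i\sup_{s\le t+\tau_a}|x_i^{b'}(s)-\hat x_i(s)|
\le\Lambda^2\epsilon'+N^{-1/4}+C\Lambda N^{-\beta}\le2\Lambda^5\epsilon^{1/4}.
\ee
In the same way, the first and second empirical moments of the $\hat x_i$ are w.o.p. within
$N^{-1/4}$ of their expectations; a grid of mesh $1/N$ makes this uniform in time. By
Eqs.~\ref{count} and \ref{nocap} and the fourth-moment bound on $n_h$, these expectations are
within $1/N$ of $\nu$ and $q$. The quantities in Eq.~\ref{three} are thus at most
$C\Lambda^6\epsilon^{1/8}\le\epsilon^{1/9}$ up to time $t+\tau_a$, as claimed.

After $k\le t_*/\tau_a+2$ steps the error is $N^{-\beta9^{-k}}\le\exp(-\Lambda^{1-o(1)})$, so
the induction continues past $t_*$. Keep the copies built at the first step with $t\ge t_*$.
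They satisfy Eq.~\ref{couple} for network $0$. By Eqs.~\ref{count} and \ref{nocap}, no neuron
of that network reaches the cap by time $t_*$. \done

The rest of this letter concerns the regime in which the activity decays. The following
sufficient condition shows that the tadpole model belongs to it.

\stat{Proposition 2}{Let $J$, of either kind, be unimodal, with unit integral and maximum
$J_*$. Put $\mu_+=\max(\mu,0)$ and $\gamma=(\mu_+^2+\sigma^2)^{1/2}$. If $\gamma<1$ and
\be
\sigma^2J_*<2(1-\mu_+)^2(1-\sigma)(1-\gamma),
\label{crit}
\ee
then $\nu(t)\to0$, whatever the delay and the strength and duration of the stimulus.}

Figure 1 of \cite{FM} has $\mu=0.9$, $\sigma^2=0.001$ and $\alpha=5$, so that $J_*=5/e$. The
two sides of Eq.~\ref{crit} are then $1.84\times10^{-3}$ and $1.93\times10^{-3}$, and
Theorem 1 applies.

{\it Proof.} Let $Q(t)=\|x(t)\|_2$. Applying Eq.~\ref{count} to the level sets of $J$, which
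are intervals, gives $x\le J_*+J*h_+$. Hence $Q\le J_*+J*I+\gamma J*Q$. So $Q$ is bounded, and
$\limsup\nu\le\limsup Q\le D:=J_*/(1-\gamma)$. Multiplying the same inequality by $x$ and
averaging gives
$$Q^2\le(J_*+J*I+\mu_+J*\nu)\,\nu+\sigma Q\,(J*Q).$$
The first bracket has upper limit at most $D$. By Young's inequality, for every $D'>D$ and all $t$,
\be
(1-\sigma)\int_0^tQ^2\le C+D'\int_0^t\nu .
\label{e1}
\ee
Let $\theta=(1-\mu_+)/2$. Before each spike the potential climbs from $\theta$ to $1$, with
slope at most $h-\theta$. Therefore
$$(1-\theta)n_h(t)\le\int_0^t(h-\theta)_+\le
\int_0^t\Big(I+\mu_+\nu+\frac{\sigma^2\eta_+^2}{4\theta}\Big).$$
Since $\la\eta_+^2\ra=Q^2/2$ and $\int_0^t\nu\le\la n_h(t)\ra$, this yields
\be
\la n_h(t)\ra\le C+\frac{\sigma^2}{2(1-\mu_+)^2}\int_0^tQ^2 .
\label{e2}
\ee
Under Eq.~\ref{crit}, Eqs.~\ref{e1} and \ref{e2} bound $\la n_h(t)\ra$ uniformly in $t$. Then
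$\nu(t)\to0$ by dominated convergence. \done

Any decay of $\nu$ is in fact very fast. Let $k_\Delta$ be the number of spikes of the
equivalent neuron in $\Delta$, and $k$ their total number.

\stat{Lemma 2}{If $\nu(t)\to0$, then $\|k\|_4<\infty$ and
\be
\la\|x\|^2_{H^1[t,\infty)}\ra\le Ce^{-\lambda t},\qquad
\|k_{[t,\infty)}\|_2\le C\exp(-ce^{\lambda t}).
\label{fast}
\ee}

{\it Proof.} Since $h$ is Gaussian, Eq.~\ref{count} on unit intervals and the decay of $J$
give $\|x(t)\|_4\le C(1+\sup_{s\le t}Q(s))$. H\"older's inequality gives
$Q\le\nu^{1/3}\|x\|_4^{2/3}$. Together they show first that $Q$ is bounded, and then that
$Q\to0$. Thus $\|k_{[n,n+1]}\|_4\le C$. Also $K_n:=\|k_{[n,n+1]}\|_2\to0$, because
$k_{[n,n+1]}\le C\int_n^{n+\tau_a+2}x$.

Put $\rho_n=\sum_{m\le n}e^{-\lambda(n-m)}K_m$, which tends to zero. One has
$\la\|x\|^2_{H^1[n,n+1]}\ra\le C\rho_n^2$. For $n>t_s$ a spike in $[n,n+1]$ requires $h\ge1$,
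so Eq.~\ref{tail} and the Cauchy--Schwarz inequality give $K_n\le C\exp(-c/\rho_n^2)$. In
particular $K_n=o(\rho_n)$. From $\rho_n=e^{-\lambda}\rho_{n-1}+K_n$ it follows that
$\rho_n\le Ce^{-\lambda n/2}$, and Eq.~\ref{fast} results by summation. Finally,
$\|k\|_4\le1+\int_0^\infty\|h\|_4<\infty$. \done

A current above threshold does not by itself guarantee a spike in a short window: the
potential must also be at the right point of its cycle. This is tracked by the continuous
function $U_f(t)=n_f(t)+V_f(t)=\int_0^t(f-V_f)$.

\stat{Lemma 3}{Let $f,g\ge0$ be currents on $[0,t_1]$ that agree on $[0,t_0]$. On
$[t_0,t_1]$ let $f\ge1+\kappa$ with $\kappa>0$, let $f$ be absolutely continuous apart from
a jump at $t_s$, and let $\int_{t_0}^{t_1}|(1/f)'|\le C_1$. Then
$|U_f(t_1)-U_g(t_1)|\le C\int_{t_0}^{t_1}|f-g|$, where $C$ depends only on $\kappa$ and $C_1$.}

{\it Proof.} Both potentials stay in $[0,1]$. The usual phase of an IF neuron under the
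constant current $1/z$ is $\vartheta(V,z)=\ln(1-zV)/\ln(1-z)$. It is smooth on
$[0,1]\times[0,1/(1+\kappa)]$, with $c\le\vartheta_V\le C$, $\vartheta(0,z)=0$ and
$\vartheta(1,z)=1$. Set $z=1/f(t)$ for {\it both} neurons, and define
$\Theta_f=n_f+\vartheta(V_f,z)$ and $\Theta_g=n_g+\vartheta(V_g,z)$. These functions are
continuous across spikes, and $|\Theta_f-\Theta_g|$ is comparable to $|U_f-U_g|$. Since
$(f-V)\vartheta_V=-1/\ln(1-z)$ does not depend on $V$,
$$\Theta_g'-\Theta_f'=z'\,[\vartheta_z(V_g,z)-\vartheta_z(V_f,z)]+\vartheta_V(V_g,z)\,(g-f).$$
The derivative $\vartheta_z$ vanishes at $V=0$ and $V=1$, so it is a Lipschitz periodic
function of $U$. The bracket is thus at most $C|\Theta_g-\Theta_f|$ in modulus. Gronwall's
inequality, applied on each side of $t_s$, concludes the proof. \done

{\it Proof of Theorem 1.} The comparison with the copies is first extended to all times.
Let $u=t_*-\tau_a-1$, and call a spike {\it late} if it is fired at or after $u$. On
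$[t_*-1,\infty)$, the current due to the other spikes belongs to the two-dimensional space
${\cal F}$ of functions $(c_1+c_2t)e^{-\alpha t}$. This space is translation invariant, so
\be
\sup_{[t_*-1,\infty)}|f|\le C\sup_{[t_*-1,t_*]}|f|\qquad(f\in{\cal F}).
\label{rigid}
\ee
By Lemma 2 and Eq.~\ref{tail}, both $\|k_{[u,\infty)}\|_2$ and $\Pr(\sup_{t\ge u}h\ge1/2)$ are
smaller than any power of $1/\Lambda$. Split $x$ into its early and late parts, and $h-I$
correspondingly into two jointly Gaussian parts. The Gaussian tail bound for the late part
shows that w.h.p. every $\hat h_i$ is within $\Lambda^{-2}$ of an element of ${\cal F}$,
uniformly on $[t_*-1,\infty)$. By Markov's inequality, w.h.p. the set
${\cal A}=\{i:\sup_{t\ge u}\hat h_i\ge1/2\}$ has at most $N\Lambda^{-8}$ elements.

In network $0$, let $v$ be the part of the output due to late spikes, and let $t'$ be the
time of the first late spike of a neuron outside ${\cal A}$. Equation~\ref{couple} gives
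$t'>t_*$. Up to $t'$ only neurons of ${\cal A}$ contribute to $v$, so
$|v|_N\le C\Lambda^{-3}$. By Lemma 1, late spikes then contribute at most $C\Lambda^{-2}$ to
any current. Thus $h_i^0-\hat h_i$ is within $C\Lambda^{-2}$ of an element of ${\cal F}$ on
$[t_*-1,t']$. Equations~\ref{couple} and \ref{rigid} now give
$|h^0_i-\hat h_i|\le C\Lambda^{-2}$ on $[0,t']$. No neuron outside ${\cal A}$ can then fire at
$t'$, and so $t'=\infty$.

By Eqs.~\ref{tail} and \ref{fast}, w.h.p. all the $|\hat h_i|$ are at most $C\sqrt\Lambda$ at
all times, and at most $1/2$ after time $C\ln\Lambda$. Each neuron thus fires at most
$C\sqrt\Lambda\ln\Lambda<\ell$ spikes, and network $0$ is the true network forever. Hence, w.h.p.,
\be
\max_i\sup_{t\ge0}|h_i(t)-\hat h_i(t)|\le1/\Lambda .
\label{forever}
\ee

Next comes the upper bound. For $t\ge2\tau_a$, and with $z=1/(t-\tau_a)$,
\be
\frac{x(t)}{J(t)}=\sum_me^{\alpha T^m}(1-zT^m)_+ .
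\label{ratio}
\ee
This increases with $t$ to $a=\sum_me^{\alpha T^m}$, and it is Lipschitz in $z$ with constant
$\sum_mT^me^{\alpha T^m}$. Both sums have finite second moments by Lemma 2, and $A=\|a\|_2$.
So $Y=(h-I)/J$, as a function of $z$, is a Gaussian element of $H^1[0,1/\tau_a]$. Its norm
$Z$ has a Gaussian tail, and $|Y(t)-Y(\infty)|\le Z\sqrt z$. The limit $Y(\infty)$ is
Gaussian with variance $\sigma^2A^2$. Equation~\ref{tN} is chosen so that, for every real $s$,
\be
\sigma A\sqrt{2\Lambda}\,J(t_N-s)\to e^{\alpha s}.
\label{scale}
\ee
One has $Z\le\sqrt\Lambda\,t_N^{1/4}$ w.o.p. On that event, $h$ can reach $1-1/\Lambda$ after
$t_N-s$ only if $Y(\infty)\ge(e^{-\alpha s}-o(1))\sigma A\sqrt{2\Lambda}$. The latter has
probability $N^{-\exp(-2\alpha s)+o(1)}$. Markov's inequality and Eq.~\ref{forever} give the
upper bound in Eq.~\ref{profile}. For $s<0$ they show that w.h.p. no neuron fires after $t_N-s$.

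For the lower bound, fix $s>0$ and a small $\varepsilon\in(0,s/2)$, and put
$$t_1=t_N-s+\varepsilon,\qquad R=e^{-\alpha(s-2\varepsilon)}\sqrt{2\Lambda},\qquad
\kappa=\alpha\varepsilon/3 .$$
The input $h$ will be shifted in two directions,
$$\phi(t)=\la a\,x(t)\ra/A,\qquad \psi(t)=\la(k-\la k\ra)\,x(t)\ra .$$
The first keeps the current above threshold until $t_1$; the second adjusts the phase.
Relative to the covariance $q$, their Cameron--Martin norms are at most $1$ and $\|k\|_2$. By
Eq.~\ref{ratio}, on $[t_0,\infty)$ the ratio $\phi/J$ increases from a positive value to $A$,
while $\psi/J$ is bounded and of bounded variation. Moreover $\psi=0$ on $[0,t_0]$, and
$\int_0^\infty\psi={\rm Var}\,k$. This variance is positive, because by Eq.~\ref{reset} $k$
tends to infinity with $G$ at fixed $\zeta$. Choose $r_1=O(\ln\Lambda)$ with
$\sigma r_1\int_0^{t_1}\psi=t_1+2$, and consider
$$f_r=h+\sigma R\phi+\sigma r\psi,\qquad0\le r\le r_1,$$
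on an event $\{Z\le C_0\}$ of probability at least $1/2$.

On $[t_0,\infty)$ the ratio $Y_r=(f_r-I)/J$ equals $\sigma R\,(\phi/J+o(1))$ uniformly, and it
has total variation $O(R)$. By Eq.~\ref{scale},
$\sigma ARJ(t_1)\to e^{\alpha\varepsilon}>1+3\kappa$. Since $J$ is unimodal, $J\ge J(t_1)$ on
$[t_0,t_1]$, and $1/J$ has variation at most $2/J(t_1)=O(R)$ there. It follows that each
$f=f_r$ satisfies, for a constant $C_1$,
\be
f\ge0\ \mbox{ on }[0,t_0],\qquad f\ge1+2\kappa\ \mbox{ on }[t_0,t_1],\qquad
\int_{t_0}^{t_1}|(1/f)'|\le C_1 .
\label{good}
\ee
The first property holds because on $[0,t_0]$ the function $f_r-I$ is a multiple of $\nu$ and
is positive at $t_0$. The second holds on bounded time intervals because $R\to\infty$, and
later because $\phi/J$ is close to $A$. The third follows from the product rule for
$1/(JY_r)$, since adding the locally constant $I\ge0$ only decreases $|(1/f)'|$.

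Let $\Gamma$ be the set of currents, absolutely continuous apart from the jump at $t_s$, that
satisfy Eq.~\ref{good} and $\kappa\varepsilon/4\le V_f(t_1)\le\kappa\varepsilon/2$. By
Lemma 3, the map $r\mapsto U_{f_r}(t_1)$ has Lipschitz constant at most $C$. Since
$U_f=\int(f-V_f)$ and $0\le V_f\le1$, it increases by at least $2$ between $r=0$ and $r=r_1$.
Hence $f_r\in\Gamma$ for a set of $r$ of measure at least $c$. By Fubini's theorem,
$\Pr(f_r\in\Gamma)\ge c/\ln\Lambda$ for some deterministic $r$.

The Gaussian shift inequality \cite{KL} states that
$\Phi^{-1}(\Pr(h\in\Gamma))\ge\Phi^{-1}(\Pr(h+v\in\Gamma))-\rho$ for any shift $v$ of
Cameron--Martin norm $\rho$, where $\Phi$ is the standard normal distribution function. Here
$\rho\le R+O(\ln\Lambda)$, so
\be
\Pr(h\in\Gamma)\ge\Phi\big(-R-O(\ln\Lambda)\big)=N^{-\exp[-2\alpha(s-2\varepsilon)]-o(1)}.
\ee
Take $\beta<1-e^{-2\alpha(s-2\varepsilon)}$. The copies in the block $S_1$ are independent, so
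w.h.p. at least $N^{1-\beta-\exp[-2\alpha(s-2\varepsilon)]-o(1)}$ of them lie in $\Gamma$. For
each such $i$, Eq.~\ref{forever} and Lemma 3 give $0<V_i(t_1)<\kappa\varepsilon$. On
$[t_1-\varepsilon,t_1]$, however, $V_i\ge0$, and $V_i'\ge\kappa$ between spikes. So neuron $i$
has fired after $t_1-\varepsilon=t_N-s$. As $\beta$ and $\varepsilon$ are arbitrarily small,
Eq.~\ref{profile} follows. In particular $\cT_N>t_N-s$ w.h.p. for every $s>0$. \done

When the synaptic current ends at a finite time, no tail is left for exceptional neurons to
feed on. Each round of spikes must be caused by the preceding one, and the rounds thin out
like the reciprocals of a tower of exponentials.

{\it Proof of Theorem 2.} For $t>t_s$ let $p(t)=\Pr(\sup_{s\ge t}|h(s)|\ge1/2)$, which tends
to zero by Lemma 2. After $t+L$ the output contains only spikes fired after $t$. Hence
$$\la\|x\|^2_{H^1[t+L,\infty)}\ra\le C\la k^2_{[t,\infty)}\ra\le C\|k\|_4^2\,p(t)^{1/2},$$
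and Eq.~\ref{tail} gives $p(t+L)\le C\exp(-c\,p(t)^{-1/2})$. The numbers $y_n=p(nL)^{-1/3}$
therefore satisfy $y_{n+1}\ge e^{y_n}$ for all large $n$. So $p(nL)\le N^{-3}$ for
$n=\log^*N+C$, with a suitable integer $C$. This $n$ is $o(t_*)$. By Proposition 1, w.h.p. all
the currents of the network are below $1$ on $[nL,(n+2)L]$, and no neuron fires there. After
a silence longer than $L$ all the currents are zero and remain zero. Thus $\cT_N\le nL$.

For the lower bound, consider the windows
$$W_n=[\,T^0+(n-1+2^{-n})L,\ T^0+nL\,],\qquad n\ge0 .$$
Let $P_n$ be the probability that the equivalent neuron fires in $W_n$, and let
$m_n=\int_{W_n}\nu$, which is bounded. One has $P_0=1$. If $T\in W_n$, the interval
$[T+L-2^{-n-1}L,T+L]$ lies in $W_{n+1}$. The last piece of $J$ is analytic and not identically
zero, so it vanishes to finite order at $L$. Therefore
\be
m_{n+1}\ge P_n\int_{L-2^{-n-1}L}^LJ\ge c^{\,n+1}P_n .
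\label{step}
\ee
In Eq.~\ref{G}, Lemma 2 gives $\la\int_0^\infty|\zeta|\ra\le\int_0^\infty Q<\infty$. So some
event $\{\sigma\int_0^\infty|\zeta|\le C_0\}$, which is independent of $G$, has probability at
least $1/2$. On this event, if $G\ge0$, the potential never falls below $-C_0$. If there were
no spike in $W_n$, the potential at the end of $W_n$ would be at least $Ge^{-L}m_n-2C_0$. Thus
$G\ge(1+2C_0)e^L/m_n$ forces a spike, and $P_n\ge\exp(-C/m_n^2)$ for $n\ge1$.

With Eq.~\ref{step} this gives $\ln(1/m_{n+1})\le C(n+m_n^{-2})$. For a large constant $C'$,
the numbers $y'_n=C'(n+m_n^{-2})$ then obey $y'_{n+1}\le e^{y'_n}$. Hence $y'_n\le\Lambda$ for
$n=\log^*N-C$, with a suitable integer $C$, and $\nu\ge\Lambda^{-1/2}/L$ at some time in $W_n$.
By Eq.~\ref{couple}, w.h.p. some $x_j$ is positive at that time. Neuron $j$ has then fired less
than $L$ earlier, and $\cT_N\ge(n-2)L$. \done

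The decay of the order parameter of \cite{FM} thus implies, with high probability, complete
silence of the finite network, and the tail of the synaptic current decides how soon the
silence comes. With $\alpha$-functions the last cells to fire are those most strongly coupled
to the early burst. They live on its residual current, which is the `surfing' mechanism of
\cite{FM} acting on single exceptional neurons. Their dropout follows Eq.~\ref{profile}, in
which the mean and variance of the weights, the delay and the stimulus do not appear.

These laws are asymptotic, and their corrections vanish slowly. In particular, Eq.~\ref{tN}
neglects the mean $\mu\la a\ra$ of $Y(\infty)$ against $\sigma A\sqrt{2\ln N}$, so it should not
be read as a numerical prediction for a few hundred neurons with $\sigma\ll\mu$. The proofs use
both the positive delay and the Gaussian law of the weights. The lifetime of the finite network
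when $\nu$ does not decay is not determined here.

\end{document}
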